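\documentclass[pra,aps,10pt,onecolumn,showkeys]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\FB}{\operatorname{FB}}
\newcommand{\KM}{\operatorname{KM}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Evolution time needed to estimate the Fisher--Bures information\\ of black-box quantum Boltzmann machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{quantum Boltzmann machines, Fisher--Bures information matrix, Hamiltonian simulation, sample complexity, imaginary-time correlation functions}

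\begin{abstract}
The Fisher--Bures information matrix of a thermal state controls both natural gradient descent for quantum Boltzmann machines and the precision of Hamiltonian parameter estimation. Patel and Wilde estimate each of its elements to accuracy $\eps$ from $O(\eps^{-2})$ copies of the state, using Hamiltonian evolution for a random and unbounded time. Here we determine the cost of bounding that time. Suppose that the Hamiltonian is a black box, that each circuit evolves under it for a total time of at most $T\geq1$ in units of the inverse temperature, and that only classical information passes between circuits. We prove that the number of copies needed, in the worst case over Hamiltonians of all dimensions, is $\Theta(\eps^{-2})+\exp\Theta(e^{-\pi T}/\eps)$. The problem therefore has a threshold at $T=\pi^{-1}(\ln\eps^{-1}-\ln\ln\eps^{-1})\pm O(1)$, which the Patel--Wilde estimator attains to leading order. At fixed $T$ the cost is exponential in $1/\eps$, whereas that of the Kubo--Mori matrix is polynomial. An exponential lower bound also holds for ferromagnetic transverse-field Ising chains with couplings that grow with the precision, against algorithms that have unlimited quantum memory but probe only the first spin. Finally, we show that an imaginary-time autocorrelation function known to accuracy $\delta$ determines the Fisher--Bures information only to accuracy $\Theta(1/\ln\delta^{-1})$ in the worst case.
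\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}

A quantum Boltzmann machine~\cite{Amin2018,Kieferova2017} is a family of thermal states
\begin{equation}
\rho(\theta)\coloneqq\frac{e^{-G(\theta)}}{\Tr[e^{-G(\theta)}]},\qquad G(\theta)\coloneqq\sum_{j=1}^{J}\theta_jG_j .
\end{equation}
Its Fisher--Bures information matrix $I^{\FB}(\theta)$ enters the Cramer--Rao bound for estimating $\theta$~\cite{GarciaPintos2024,Abiuso2024}. Either this matrix or the Kubo--Mori matrix $I^{\KM}(\theta)$ can serve as the metric in natural gradient descent.

Patel and Wilde~\cite{PW} expressed both matrices through the quantum belief propagation channel~\cite{Hastings2007}. This led them to quantum algorithms that estimate a matrix element to accuracy $\eps$ from $O(\eps^{-2})$ copies of $\rho(\theta)$ (see also~\cite{PKPW,Minervini2025}). Each copy is used in a Hadamard test that evolves under $G(\theta)$ for a random time. The mean of this time is constant, but its distribution has an exponential tail, so the longest circuits grow as $\eps$ decreases.

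The longest circuit sets the coherence time that a device must have, and this resource is often counted separately from the number of repetitions~\cite{LinTong2022}. One might hope to do without the rare long circuits by running somewhat more of the short ones. We show that for the Fisher--Bures matrix this exchange is exponentially expensive.

\subsection{Main result}

Let $N(\eps,T)$ be the number of copies needed to estimate an element of $I^{\FB}(\theta)$ to accuracy $\eps$ when $G(\theta)$ is a black box of arbitrary dimension and no circuit evolves under it for a total time exceeding $T$. Circuits may be chosen adaptively and may act jointly on many copies, but they pass only classical information to one another. Theorem~\ref{thm:main} states that, for $T\geq1$ and small $\eps$,
\begin{equation}
N(\eps,T)=\Theta(\eps^{-2})+\exp\Theta\!\left(\frac{e^{-\pi T}}{\eps}\right),
\end{equation}
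with universal constants. The behavior changes at
\begin{equation}
T_\eps\coloneqq\frac1\pi\left(\ln\frac1\eps-\ln\ln\frac1\eps\right).
\end{equation}
If $T$ exceeds $T_\eps$ by a suitable constant, then $O(\eps^{-2})$ copies suffice. If $T_\eps-T\to\infty$, then no polynomial number of copies suffices. At fixed $T$, the cost is $\exp\Theta(1/\eps)$. When $G=\beta H$, these times are in units of $\hbar\beta$.

The estimator of~\cite{PW} can be truncated at $T=\pi^{-1}(\ln\eps^{-1}+\ln\ln\eps^{-1})+O(1)$. Its longest evolution can thus be shortened by $(2/\pi)\ln\ln\eps^{-1}\pm O(1)$, and by no more at polynomial cost. The result also separates the two metrics. Their formulas in~\cite{PW} differ by a single application of a channel, yet $O(\eps^{-2.12})$ copies suffice for $I^{\KM}$ at $T=1$.

We know of no earlier lower bound on the evolution time needed for this task. Trade-offs between copies and evolution time for learning ground states appear in~\cite{Wada2026}. Our proofs draw on several established ideas: Carleman's formula for analytic continuation~\cite{Aizenberg1993}, lower bounds from pairs of measures with matching moments~\cite{WuYang2016}, the hybrid argument~\cite{BBBV1997}, and concentration for Haar-random oracles~\cite{Kretschmer2021}.

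\subsection{Applications}

\subsubsection{Probing a spin chain}

The Hamiltonians behind our black-box lower bound are not local. Theorem~\ref{thm:chain} gives an exponential bound for ferromagnetic transverse-field Ising chains, with length and couplings $O(1/\eps)$ at fixed $T$. It applies to algorithms with unlimited quantum memory that touch each copy only through the observable $Z_1$ of the first spin, within a time window of length $T$.

\subsubsection{Fisher information from correlation functions}

The quantum Fisher information that witnesses entanglement in thermal states can be obtained from dynamical response~\cite{Hauke2016}. Cutting off the response at time $T$ causes an error of order $e^{-\pi T}$~\cite{Costa2021}. Quantum Monte Carlo methods supply imaginary-time data instead, and a number of works derive bounds on the Fisher information from such static data~\cite{Frerot2016,MengShi2025,Lyu2026,Huo2026}, including a convergent hierarchy~\cite{Huo2026}.

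Analytic continuation from imaginary to real time is ill conditioned~\cite{Trefethen2020}. This alone does not decide whether a particular smooth integral of the spectrum is ill conditioned, and indeed the Kubo--Mori information is not. Theorem~\ref{thm:imag} settles the question for the Fisher--Bures information: an autocorrelation function of accuracy $\delta$ leaves a worst-case uncertainty of $\Theta(1/\ln\delta^{-1})$. All three theorems also hold for the entanglement witness.

\subsection{Paper organization}

Section~\ref{sec:review} recalls the formulas of~\cite{PW} and defines the access model. Section~\ref{sec:main} states the trade-off and outlines the lower bound, and Section~\ref{sec:alg} gives the matching algorithm. Sections~\ref{sec:chain} and~\ref{sec:imag} treat the two applications, and Section~\ref{sec:conclusion} lists open questions. The appendices contain the detailed proofs of the lower bounds.

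\section{Review of information matrices and access model}
\label{sec:review}

Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences. Constants with subscripts are fixed. For a measure $\nu$, we write $\nu(g)\coloneqq\int g\,d\nu$.

\subsection{Information matrices of thermal states}

Fix $\theta$ and indices $i,j$. Abbreviate $G\equiv G(\theta)$, $\rho\equiv\rho(\theta)$, $A\equiv G_i$, and $B\equiv G_j$, and set $\langle O\rangle\coloneqq\Tr[\rho O]$ and $O(t)\coloneqq e^{iGt}Oe^{-iGt}$. As in the algorithms of~\cite{PW}, we take $A$ and $B$ to be known Hermitian unitaries. By~\cite[Theorems~1 and~2]{PW},
\begin{align}
I^{\FB}_{ij}&=\tfrac12\langle\{\Phi(A),\Phi(B)\}\rangle-\langle A\rangle\langle B\rangle,\label{eq:FB}\\
I^{\KM}_{ij}&=\tfrac12\langle\{A,\Phi(B)\}\rangle-\langle A\rangle\langle B\rangle,\label{eq:KM}
\end{align}
where $\Phi(O)\coloneqq\int p(t)\,O(t)\,dt$ and $p(t)\coloneqq\frac2\pi\ln|\coth(\pi t/2)|$. In an eigenbasis of $G$, with energy differences $\omega_{k\ell}\coloneqq E_k-E_\ell$, the channel $\Phi$ multiplies the matrix element $O_{k\ell}$ by $f(\omega_{k\ell})$, where
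\begin{equation}
f(\omega)\coloneqq\frac{\tanh(\omega/2)}{\omega/2}.
\end{equation}
The Fisher--Bures estimator of~\cite{PW} evolves for time $t_1-t_2$, with $t_1$ and $t_2$ drawn independently from $p$. The probability that $|t_1-t_2|>T$ is $O(Te^{-\pi T})$, which gives the truncation time quoted above.

\subsection{Algorithms of bounded duration}

An \emph{algorithm of duration $T$} is a sequence of runs. Each run starts from one or more fresh copies of $\rho$ and any finite number of ancillas. It applies arbitrary unitaries, interleaved with calls
\begin{equation}
\sum_{s\in\{-1,0,1\}}|s\rangle\!\langle s|\otimes e^{-istG},\qquad t\geq0,
\end{equation}
whose times $t$ add up to at most $T$, and it ends with a measurement. A run may depend on the outcomes of all earlier runs, but no quantum system is carried over. The copies and the calls are the algorithm's only access to $G$. Gates and classical computation are free.

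We define $N(\eps,T)$ as the least $N$ with the following property. For every number of qubits and all $A$ and $B$, some algorithm of duration $T$ uses at most $N$ copies and, for every $G$, returns $I^{\FB}_{ij}$ to within $\eps$ with probability at least $2/3$.

\section{Trade-off between evolution time and thermal-state copies}
\label{sec:main}

We can now state the main result.

\begin{theorem}
\label{thm:main}
There is a constant $\eps_0>0$ such that, for all $T\geq1$ and $0<\eps\leq\eps_0$,
\begin{equation}
c\left(\eps^{-2}+e^{cu}\right)\leq N(\eps,T)\leq C\left(\eps^{-2}+e^{Cu}\right),\qquad u\coloneqq\frac{e^{-\pi T}}{\eps}.
\end{equation}
The lower bound already holds for the element $I^{\FB}_{11}$ at $\theta=(0,1)$, with $G_1$ a single-qubit Pauli operator and $G_2$ an unknown Hermitian operator. It remains valid if each copy may be requested at any parameter $\theta'$ with $\Vert\theta'-\theta\Vert_\infty\leq1/8$. For $u\geq CT$, the bound $e^{cu}$ holds for Hamiltonians of norm $O(u)$ on $O(u)$ qubits.
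\end{theorem}

Access to nearby parameters makes a large difference for the other metric. Since $I^{\KM}_{ij}=-\partial_j\langle G_i\rangle$, a finite difference then estimates it with no evolution at all.

The proof rests on a second way of writing \eqref{eq:FB} and \eqref{eq:KM}. On the strip $|\im z|\leq1/2$, define
\begin{equation}
F(z)\coloneqq\Tr\!\left[\rho^{1/2-iz}A\,\rho^{1/2+iz}B\right]=\sum_{k,\ell}\sqrt{\lambda_k\lambda_\ell}\;e^{i\omega_{k\ell}z}A_{k\ell}B_{\ell k},
\label{eq:F}
\end{equation}
where the $\lambda_k$ are the eigenvalues of $\rho$. This function is analytic, and $|F|\leq1$ by H\"older's inequality. Its boundary values $F(t+i/2)=\langle A(t)B\rangle$ and $F(t-i/2)=\overline{\langle A(t)B\rangle}$ are what Hadamard tests measure. Its restriction to the imaginary axis is the imaginary-time correlation function.

Let $\varpi$ be the measure on the cross $[-i/2,i/2]\cup\mathbb{R}$ that has density $1-2|s|$ at $z=is$ and density
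\begin{equation}
r(t)\coloneqq4\int_0^\infty\frac{v\,dv}{\cosh\pi(|t|+v)},\qquad\frac{4}{\pi^2}e^{-\pi|t|}\leq r(t)\leq\frac{8}{\pi^2}e^{-\pi|t|},
\label{eq:r}
\end{equation}
at $z=t$. Also set $\ch(\omega)\coloneqq\cosh(\omega/2)$ and $\kappa(\omega)\coloneqq\ch(\omega)f(\omega)^2$, so that $0\leq\kappa\leq\ch$ on $\mathbb{R}$.

\begin{lemma}
\label{lem:cross}
The measure $\varpi$ is a probability measure, $\kappa(\omega)=\int e^{i\omega z}\,d\varpi(z)$ for real $\omega$, and
\begin{equation}
I^{\FB}_{ij}+\langle A\rangle\langle B\rangle=\int F\,d\varpi,\qquad I^{\KM}_{ij}+\langle A\rangle\langle B\rangle=\int_{-1/2}^{1/2}F(is)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
We have $(\lambda_k+\lambda_\ell)/2=\sqrt{\lambda_k\lambda_\ell}\,\ch(\omega_{k\ell})$. The first terms of \eqref{eq:FB} and \eqref{eq:KM} therefore arise from \eqref{eq:F} on replacing $e^{i\omega z}$ by $\kappa(\omega)$ and by $\ch(\omega)f(\omega)=\int_{-1/2}^{1/2}e^{-s\omega}ds$, respectively. Next,
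\begin{equation}
\kappa(\omega)=\frac{4}{\omega^2}\left(\cosh\frac\omega2-1\right)+\frac4{\omega^2}\left(1-\sech\frac\omega2\right).
\end{equation}
The first summand equals $\int_{-1/2}^{1/2}(1-2|s|)e^{-s\omega}ds$. The second equals $\int r(t)e^{i\omega t}dt$, because $r''=4\sech(\pi t)-4\delta_0$ and $\int\sech(\pi t)e^{i\omega t}dt=\sech(\omega/2)$. The total mass of $\varpi$ is $\kappa(0)=1$.
\end{proof}

The Kubo--Mori element involves only imaginary times. The Fisher--Bures element also involves the whole real axis, because the second application of $\Phi$ gives $\kappa$ poles at $\pm i\pi$. The next lemma turns this into a pair of spectra that short experiments cannot tell apart.

Let $\mathcal{B}_T$ be the set of entire functions $g$ such that
\begin{equation}
|g(\omega)|\leq\exp\!\left(\tfrac{9}{16}|\re\omega|+T|\im\omega|\right)\quad\text{for all }\omega\in\mathbb{C}.
\end{equation}
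The first term in the exponent accommodates a Boltzmann weight, and the second accommodates evolution for time $T$. For a nonzero positive measure $\nu$ of compact support, set $I(\nu)\coloneqq\nu(\kappa)/\nu(\ch)$.

\begin{lemma}
\label{lem:pair}
There are constants $m_0,c_1>0$ with the following property. For every $T\geq1$ and every integer $m\geq m_0T$, there exist even positive measures $\nu_0,\nu_1$, each supported on $O(mT)$ points of $[-16m,16m]$, such that $1\leq\nu_b(1)\leq\nu_b(\ch)\leq C$ for $b\in\{0,1\}$ and
\begin{align}
|\nu_0(g)-\nu_1(g)|&\leq e^{-m/2}\quad\text{for all }g\in\mathcal{B}_T,\label{eq:close}\\
|I(\nu_0)-I(\nu_1)|&\geq c_1e^{-\pi T}/m .\label{eq:far}
\end{align}
\end{lemma}

The measures come from the Fourier transform of an explicit rational function of $\cosh\pi z$. This function is exponentially small in $m$ for $|\re z|\leq T$, but it is of order one at $z\approx T+\pi^{-1}\ln m$, where $\varpi$ still has weight of order $e^{-\pi T}/m$. Appendix~\ref{app:pair} gives the details.

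To deduce the lower bound, we take $G_2$ to be a direct sum of many two-level systems whose splittings are distributed according to $\nu_b$, written in a Haar-random basis. Each thermal copy selects one of these systems. The random basis prevents the algorithm from finding the same system again in a later run, so each splitting is observed for time at most $T$. The acceptance probability then depends on $\nu_b$ essentially only through integrals of functions in $\mathcal{B}_T$, and \eqref{eq:close} applies. Appendix~\ref{app:lower} carries out this argument.

\section{Quantum algorithm attaining the trade-off}
\label{sec:alg}

We prove the upper bound in Theorem~\ref{thm:main} by recovering $F$ on the cross from its boundary values at times $|t|\leq T$. The method is a randomized form of the Carleman--Goluzin--Krylov formula~\cite{Aizenberg1993}.

Let $S\coloneqq\sinh\pi T$. The map $z\mapsto\cosh\pi z$ sends the open strip into the right half-plane, so we can define
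\begin{equation}
\chi(z)\coloneqq\frac{1}{\pi i}\ln\frac{\cosh\pi z+iS}{\cosh\pi z-iS},\qquad h(z)\coloneqq\re\chi(z)\in(0,1).
\end{equation}
On the boundary, $h=1$ for $|\re z|<T$ and $h=0$ for $|\re z|>T$. For $z=t+is$ in the open strip, let $P_z$ be the harmonic measure, whose density at $\zeta=t'\pm i/2$ is $\frac12\cos(\pi s)/(\cosh\pi(t'-t)\mp\sin\pi s)$. For every $\alpha\geq0$, the function $Fe^{\alpha\chi}$ is bounded and analytic, and the Poisson formula gives
\begin{equation}
F(z)=\int F(\zeta)\,e^{\alpha(\chi(\zeta)-\chi(z))}\,dP_z(\zeta).
\label{eq:carleman}
\end{equation}
Given a parameter $\Lambda\geq1$, one repetition of the algorithm consists of the following steps:
\begin{enumerate}
\item Draw $z$ from $\varpi$ and $\zeta$ from $P_z$. Set $t\coloneqq\re z$ and $\alpha\coloneqq(\Lambda+|t|)/(1-h(z))$.
\item If $|\re\zeta|>T$, record $0$.
\item Otherwise, run two Hadamard tests, each applying controlled-$B$, $e^{-iG\re\zeta}$, and controlled-$A$. Measure the real part in one and the imaginary part in the other, so as to obtain $\xi\in\{\pm1\pm i\}$ with mean $F(\zeta)$. Record $\re[\xi\,e^{\alpha(\chi(\zeta)-\chi(z))}]$.
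\end{enumerate}
The weight in Step~3 has modulus $e^{\Lambda+|t|}$. By \eqref{eq:r} and $2<\pi$, the recorded value has second moment at most $Ce^{2\Lambda}$.

By \eqref{eq:carleman}, Step~2 causes a bias of at most $e^{-\alpha h(z)}$ for given $z$. On the cross, $h(z)=\frac2\pi\arctan y$ with $y\coloneqq S/\cosh\pi z\geq e^{\pi(T-|t|)}/3$, and so $h/(1-h)=\arctan(y)/\arctan(1/y)\geq y/2$. The bias at $z$ is thus at most $\exp[-(\Lambda+|t|)e^{\pi(T-|t|)}/6]$. Treating $|t|\leq T/2$ and $|t|>T/2$ separately, we bound the total bias by
\begin{equation}
e^{-\Lambda e^{\pi T/2}/6}+\frac{16}{\pi^2}\int_{T/2}^\infty e^{-\pi t}\exp\!\left[-\tfrac16\left(\Lambda+\tfrac T2\right)e^{\pi(T-t)}\right]dt\leq\frac{C_1e^{-\pi T}}{\Lambda+T}.
\end{equation}
Here we used $e^{-x}\leq6/x^3$ for the first term and substituted $e^{-\pi t}$ as the variable in the second.

Choose $\Lambda\coloneqq1$ if $3C_1u\leq1+T$, and $\Lambda\coloneqq3C_1u$ otherwise. The bias is then at most $\eps/3$. By Chebyshev's inequality, the mean of $O(e^{2\Lambda}\eps^{-2})$ repetitions lies within $\eps/3$ of its expectation with probability at least $5/6$. A further $O(\eps^{-2})$ copies give $\langle A\rangle\langle B\rangle$ with the same guarantee. In the first case the total is $O(\eps^{-2})$. In the second case $T\leq Cu$, so $\eps^{-1}=ue^{\pi T}\leq e^{Cu}$ and the total is at most $Ce^{Cu}$. This proves the upper bound.

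For comparison, apply the same steps to $I^{\KM}_{ij}$, with $z$ uniform on $[-i/2,i/2]$ and $\alpha\coloneqq\ln(3/\eps)/h(0)$. Since $h(z)\geq h(0)$ there, the bias is at most $\eps/3$ and the weights are at most $(3/\eps)^{1/h(0)-1}$. Hence $O((3/\eps)^{2/h(0)})$ copies suffice. At $T=1$, the exponent is $\pi/\arctan(\sinh\pi)<2.12$. We have not tried to optimize this bound.

\section{Lower bound for transverse-field Ising chains}
\label{sec:chain}

Consider the family with $\theta=(0,1)$ and
\begin{equation}
G_1=Z_1,\qquad G_2=-\sum_{k=1}^na_{2k-1}X_k-\sum_{k=1}^{n-1}a_{2k}Z_kZ_{k+1},\qquad a_p\geq0 .
\label{eq:chain}
\end{equation}
The element $I^{\FB}_{11}$ is the Fisher--Bures information about a longitudinal field on the first spin.

A \emph{probe algorithm with window $T$} has $N$ copies of $\rho$ and a quantum memory of any finite size. It acts freely on the memory, which it measures at the end. It touches the copies only through $q$ queries of the form
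\begin{equation}
|\bot\rangle\!\langle\bot|\otimes I+\sum_{l,t}|l,t\rangle\!\langle l,t|\otimes Z_1^{(l)}(t),
\label{eq:query}
\end{equation}
where $l$ labels a copy and $t$ ranges over any finite subset of $[0,T]$. Such an algorithm can entangle the copies and evolve each of them back and forth many times. The block-encoding of $\Phi(G_1)$ in~\cite[Section~VI]{PW} takes one query once its times are restricted to the window.

\begin{theorem}
\label{thm:chain}
Let $T\geq1$ and let $m\geq m_0T$ be an integer. There are two chains of the form \eqref{eq:chain}, with $n=O(mT)$ and $a_p\leq8m$, that have the following properties:
\begin{enumerate}
\item Their values of $I^{\FB}_{11}$ differ by at least $c_1e^{-\pi T}/m$.
\item Both have $\langle Z_1\rangle=0$. Their functions \eqref{eq:F}, with $A=B=Z_1$, differ by at most $2e^{-m/2}$ for $|\re z|\leq T$ and $|\im z|\leq1/2$.
\item Every probe algorithm with window $T$ that identifies each of them with probability at least $2/3$ satisfies $Nq^2\geq e^{m/2}/12$.
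\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

Taking $m=\lfloor c_1u/3\rfloor$ shows that a probe algorithm of accuracy $\eps$ needs $N+q\geq e^{cu}$ whenever $u\geq CT$. The algorithm of Section~\ref{sec:alg} is a probe algorithm with at most two queries per copy, so the order of this exponent is optimal.

\section{Fisher information from imaginary-time correlation functions}
\label{sec:imag}

\subsection{Sharp modulus of continuity}

Consider two thermal states, each with an observable $A=B$ of norm at most one and mean zero. Suppose that their autocorrelation functions satisfy $|F_0(is)-F_1(is)|\leq\delta$ for all $|s|\leq1/2$. Let $\Delta(\delta)$ be the supremum, over all such pairs, of the difference between the two values of \eqref{eq:FB}. By Lemma~\ref{lem:cross}, the corresponding quantity for the Kubo--Mori information is at most $\delta$.

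\begin{theorem}
\label{thm:imag}
For $0<\delta\leq1/2$,
\begin{equation}
\frac{c}{\ln(2/\delta)}\leq\Delta(\delta)\leq\frac\delta2+\frac{32}{\pi^3\ln(2/\delta)} .
\end{equation}
The lower bound holds for chains of the form \eqref{eq:chain} whose length and couplings are $O(\ln\delta^{-1})$.
\end{theorem}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:chain} with $T=1$ and $m=\lceil\max\{m_0,2\ln(2/\delta)\}\rceil$. For the upper bound, note that $|F_0-F_1|\leq2$ on each half of the strip. Seen from a real point $t$, the end $[-i/2,i/2]$ of the half-strip has harmonic measure $\frac4\pi\arctan e^{-\pi|t|}\geq e^{-\pi|t|}$. The maximum principle for $\ln|F_0-F_1|$ then gives $|F_0(t)-F_1(t)|\leq2\exp[-e^{-\pi|t|}\ln(2/\delta)]$. Integrating against $\varpi$ and using \eqref{eq:r} completes the proof.
\end{proof}

Thus a method that sees only this autocorrelation function needs it to accuracy $\exp(-\Omega(1/\eps))$ in order to guarantee accuracy $\eps$. This is a limit on what the data determine. The chains themselves are exactly solvable once their couplings are known.

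\subsection{The entanglement witness}

The quantum Fisher information for the rotation generated by $A$, studied in~\cite{Hauke2016,Costa2021,Frerot2016,Huo2026}, is
\begin{equation}
\mathcal{F}_Q\coloneqq2\sum_{k,\ell}\frac{(\lambda_k-\lambda_\ell)^2}{\lambda_k+\lambda_\ell}|A_{k\ell}|^2=4F(i/2)-4\int F(t)\sech(\pi t)\,dt ,
\end{equation}
where $B=A$ and $F(i/2)=\langle A^2\rangle$. Our proofs use only that $\varpi$ is a probability measure on the cross whose density on the real axis is $\Theta(e^{-\pi|t|})$, that $0\leq\kappa\leq\ch$, and that $\kappa(1)\neq\ch(1)$. These properties also hold for $\sech(\pi t)\,dt$ and its transform $\sech(\omega/2)$. Theorems~\ref{thm:main}--\ref{thm:imag} therefore hold for $\mathcal{F}_Q$, with different constants.

In particular, a response function known to accuracy $\delta\leq1/2$ up to time $T\geq1$ leaves a worst-case uncertainty of at least $ce^{-\pi T}/(T+\ln\delta^{-1})$ in $\mathcal{F}_Q$. No extrapolation of such data can improve the exponential rate found in~\cite{Costa2021} unless $\delta$ is doubly exponentially small in $T$.

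\section{Conclusion and future directions}
\label{sec:conclusion}

We determined, up to constants in the exponent, how many thermal-state copies are needed to estimate a Fisher--Bures matrix element of a black-box Hamiltonian with circuits of bounded evolution time. The long circuits in the estimator of~\cite{PW} can be shortened only by a doubly logarithmic amount before the cost becomes superpolynomial. On hardware with short coherence times, this is a reason to prefer the Kubo--Mori metric for natural gradient descent.

Our hard instances have energy scales that grow with the precision, and the local ones assume probe access. We do not know whether a superpolynomial probe lower bound holds for bounded couplings on graphs of bounded degree. It is also open whether the black-box bound survives when many copies evolve in parallel within one run, each for time $T$. Finally, it would be interesting to find a computational counterpart: a natural class of explicitly given Hamiltonians for which $I^{\KM}$ is classically tractable and $I^{\FB}$ is not.

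\appendix

\section{Proof of Lemma~\ref{lem:pair}}
\label{app:pair}

Set $R\coloneqq4e^{\pi(T+1)}$, $L\coloneqq mR$, and $\Omega\coloneqq16m$, and define
\begin{equation}
\Psi(w)\coloneqq\left(\frac{w}{w+R}\right)^{m}\frac{Lw^2}{(w+L)^3},\qquad H(z)\coloneqq\Psi(\cosh\pi z),\qquad\sigma(\omega)\coloneqq\frac1{2\pi}\int H(t)e^{-i\omega t}dt .
\end{equation}
Below we write $w=\cosh\pi z$ and $t=\re z$, so that $\sinh\pi|t|\leq|w|\leq\cosh\pi t$.

\emph{Step 1: Decay of $\sigma$.} Let $|\im z|\leq3/4$. Then $w=v/2+1/(2v)$ for some $v$ with $|v|\geq1$ and $|\arg v|\leq3\pi/4$. For $a\geq4$, it follows that
\begin{equation}
|w+a|\geq\tfrac1{\sqrt2}\max\{|v|/2,a\}-\tfrac12\geq\tfrac12\max\{|w|,a\}.
\end{equation}
Hence $H$ is analytic on this strip, with $|H|\leq2^{m+3}\min\{|w|^2/L^2,L/|w|\}$, and the integral of $|H|$ along any horizontal line in the strip is at most $C2^m$. The function $\sigma$ is real and even, and shifting the contour gives $|\sigma(\omega)|\leq C2^me^{-3|\omega|/4}$. Therefore
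\begin{equation}
H(z)=\int e^{i\omega z}\sigma(\omega)\,d\omega\quad\text{for }|\im z|<\tfrac34,\qquad\int_{|\omega|>\Omega}e^{5|\omega|/8}|\sigma(\omega)|\,d\omega\leq C2^me^{-2m}\leq Ce^{-m}.
\label{eq:tail}
\end{equation}

\emph{Step 2: Bounded thermal weight.} On the line $z=t+i/2$, we have $w=iLx$ with $x\coloneqq\sinh(\pi t)/L$. There $|w/(w+R)|\leq1$, and
\begin{equation}
\left|\frac{\Psi'(w)}{\Psi(w)}\right|=\left|\frac{L}{w(w+R)}+\frac2w-\frac3{w+L}\right|\leq\frac{1+5|x|}{Lx^2}.
\end{equation}
Thus $|\Psi|\leq x^2(1+x^2)^{-3/2}$ and $|\Psi'|\leq L^{-1}(1+5|x|)(1+x^2)^{-3/2}$. Using $dt=L\,dx/(\pi\cosh\pi t)$ and $L|x|\leq\cosh\pi t\leq L(1+|x|)$, we obtain
\begin{equation}
\int\left(|H(t+\tfrac i2)|^2+|H'(t+\tfrac i2)|^2\right)dt\leq\int\frac{\pi^{-1}|x|^3+\pi(1+|x|)(1+5|x|)^2}{(1+x^2)^3}\,dx\leq C .
\end{equation}
Plancherel's theorem gives $\int(1+\omega^2)e^{-\omega}\sigma^2\,d\omega\leq C$. By the Cauchy--Schwarz inequality and the evenness of $\sigma$,
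\begin{equation}
\int\ch(\omega)\,|\sigma(\omega)|\,d\omega=\int e^{-\omega/2}|\sigma(\omega)|\,d\omega\leq C .
\label{eq:mass}
\end{equation}
This constant depends on neither $m$ nor $T$.

\emph{Step 3: The signal.} On the cross, $w\geq0$ and so $H\geq0$. If $2L\leq e^{\pi t}\leq3L$, then $L\leq\cosh\pi t\leq2L$ and $H(t)\geq(1+1/m)^{-m}/8\geq1/(8e)$. Lemma~\ref{lem:cross} and \eqref{eq:r} then give
\begin{equation}
\int\kappa\,\sigma\,d\omega=\int H\,d\varpi\geq c/L .
\label{eq:signal}
\end{equation}

\emph{Step 4: Test functions.} Let $\mathcal{R}$ be the rectangle $|\re z|\leq T+1$, $|\im z|\leq5/8$. On $\mathcal{R}$ we have $|w|\leq R/4$, and hence $|H|\leq3^{-m}$.

For $g\in\mathcal{B}_T$, we use P\'olya's representation~\cite[Chapter~5]{Boas1954}. The Borel transform $\tilde g(\zeta)\coloneqq\sum_kg^{(k)}(0)\zeta^{-k-1}$ continues analytically to the complement of the rectangle $|\re\zeta|\leq9/16$, $|\im\zeta|\leq T$, where it is given by the Laplace transforms of $g$ along the four half-axes. Moreover, $g(\omega)=\frac1{2\pi i}\oint e^{\omega\zeta}\tilde g(\zeta)\,d\zeta$ for any contour that encircles this rectangle once. On the contour $\zeta\in i\,\partial\mathcal{R}$, the Laplace transforms give $|\tilde g|\leq16$. By Fubini's theorem and \eqref{eq:tail},
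\begin{equation}
\left|\int g\,\sigma\,d\omega\right|=\frac1{2\pi}\left|\oint H(-i\zeta)\,\tilde g(\zeta)\,d\zeta\right|\leq CT\,3^{-m}.
\label{eq:test}
\end{equation}

\emph{Step 5: The two measures.} Restrict the positive and negative parts of $\sigma(\omega)\,d\omega$ to $[-\Omega,\Omega]$, add a unit atom at zero to each, and call the results $\nu_0$ and $\nu_1$. By \eqref{eq:mass}, $1\leq\nu_b(1)\leq\nu_b(\ch)\leq C$. By \eqref{eq:tail}, \eqref{eq:signal}, and \eqref{eq:test},
\begin{equation}
\sup_{g\in\mathcal{B}_T}|\nu_0(g)-\nu_1(g)|\leq CTe^{-m},\qquad\nu_0(\kappa)-\nu_1(\kappa)\geq c/L-Ce^{-m}.
\label{eq:pre}
\end{equation}

Let $K\coloneqq\lceil100mT\rceil$. By Carath\'eodory's theorem, followed by symmetrization, we can replace each $\nu_b$ by an even measure on $O(K)$ points of $[-\Omega,\Omega]$ without changing the integrals of $1,\omega,\ldots,\omega^K$, $\kappa$, and $\ch$. Cauchy's estimate on the circle $|\omega|=2\Omega$ shows that every $g\in\mathcal{B}_T$ is within $e^{64mT}2^{-K}\leq e^{-m}$ of its Taylor polynomial of degree $K$ on $[-\Omega,\Omega]$. So \eqref{eq:pre} continues to hold.

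Finally, $\ch\in\mathcal{B}_T$ and $0\leq I(\nu_b)\leq1$, which gives $I(\nu_0)-I(\nu_1)\geq c/L-CTe^{-m}$. Since $L=4me^{\pi(T+1)}$, both \eqref{eq:close} and \eqref{eq:far} follow when $m\geq m_0T$ with $m_0$ large enough.

\section{Proof of the lower bound in Theorem~\ref{thm:main}}
\label{app:lower}

Throughout this appendix, a copy may be requested at any $\theta'$ with $\Vert\theta'-(0,1)\Vert_\infty\leq1/8$, and algorithms end by accepting or rejecting.

\subsection{The hard Hamiltonians}

Let $\Omega\geq1$, and let $\nu$ be a positive multiple of $\sum_{a=1}^d\delta_{\omega_a}$, where $|\omega_a|\leq\Omega$. Let $D\coloneqq2^{n-1}\geq\max\{d,e^\Omega\}$ and $E\coloneqq3\ln D$. For a unitary $V$ on $\mathbb{C}^D$, define
\begin{equation}
G_1\coloneqq X\otimes I,\qquad G_2\coloneqq\sum_{a=1}^d\frac{\omega_a}2Z\otimes V|a\rangle\!\langle a|V^\dagger+\sum_{a=d+1}^DE\,I\otimes V|a\rangle\!\langle a|V^\dagger .
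\label{eq:hard}
\end{equation}
(Sums of two-level blocks are also used to realize spectral measures in~\cite{Huo2026}.) We call the first $d$ blocks \emph{active} and the others \emph{idle}. We have $\Vert G_2\Vert\leq E$. At $\theta=(0,1)$, we also have $\langle G_1\rangle=0$, and Lemma~\ref{lem:cross} gives, for every $V$,
\begin{equation}
I^{\FB}_{11}=\frac{\sum_a\kappa(\omega_a)+(D-d)e^{-E}}{\sum_a\ch(\omega_a)+(D-d)e^{-E}},\qquad\left|I^{\FB}_{11}-I(\nu)\right|\leq\frac1d .
\label{eq:value}
\end{equation}

We compare an algorithm acting on \eqref{eq:hard} with the following \emph{ideal experiment}. For a run that requests $k$ copies, draw a fresh Haar unitary $V'$ and distinct uniformly random positions $x_1,\ldots,x_k\in\{1,\ldots,D\}$. For the $l$th copy, requested at $\theta'$, independently draw a frequency $\omega^{(l)}$ and a qubit with the joint classical--quantum law
\begin{equation}
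\frac{Q(\omega)\,\nu(d\omega)}{\nu(\Tr Q)},\qquad Q(\omega)\coloneqq e^{-\theta_1'X-\theta_2'\omega Z/2}.
\label{eq:ideal}
\end{equation}
The algorithm receives this qubit together with $V'|x_l\rangle$. Its calls use the Hamiltonian $G'$ that has the block $\omega^{(l)}Z/2$ at $V'|x_l\rangle$ for each $l$ and idle blocks elsewhere. The ideal experiment depends on $\nu$ only through \eqref{eq:ideal}.

\begin{lemma}
\label{lem:ideal}
Let $T,\Omega,N\geq1$ and $d\geq100N^3e^{\Omega}$. There is $n=O(\ln(dT))$, depending only on $d$ and $T$, with the following property. For every algorithm of duration $T$ that uses at most $N$ copies, the acceptance probability on \eqref{eq:hard}, averaged over Haar-random $V$, is within $1/20$ of that in the ideal experiment.
\end{lemma}

\begin{proof}
There are at most $N$ runs. We first give each run its own unitary, and then remove the active blocks that it did not sample.

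\emph{Step 1: Independent unitaries.} Let $p_k$ be the acceptance probability when the first $k$ runs share $V$ and every later run uses a fresh Haar unitary. For a transcript $\tau$ of the first $k-1$ runs, let $\phi_\tau(V)$ be the conditional acceptance probability when run $k$ uses $V$ and later runs use fresh unitaries. Let $\bar\phi_\tau$ be its Haar average. Then $p_k-p_{k-1}=\mathbb{E}[\phi_\tau(V)-\bar\phi_\tau]$, where $\tau$ is generated using $V$.

Replacing $V$ by $W$ moves a purification of one copy by at most $\Vert V-W\Vert$, and it changes a call of time $t$ by at most $2tE\Vert V-W\Vert$. So $\phi_\tau$ is $\ell$-Lipschitz in the Hilbert--Schmidt norm, with $\ell\coloneqq N+2TE$. An $\ell$-Lipschitz function on $U(D)$ deviates from its mean by more than $\eta$ on a set of Haar measure at most
\begin{equation}
\gamma\coloneqq2\exp\!\left(-\frac{(D-2)\eta^2}{24\ell^2}\right)
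\end{equation}
\cite[Theorem~5.17]{Meckes2019}. Take $\eta\coloneqq D^{-1/4}$, and let $\mathcal{V}_\tau$ be this exceptional set for $\phi_\tau$.

Since $\tau$ is correlated with $V$, we must still bound $\Pr[V\in\mathcal{V}_\tau]$. Purify the first $k-1$ runs. This gives a unit vector $\psi(V)$ and orthogonal projectors $\Pi_\tau$ such that $\Pr[\tau|V]=\Vert\Pi_\tau\psi(V)\Vert^2$. Each purified copy is linear in $V$. Now replace $G$ by $zG$ in all calls. The resulting vector is entire in $z$ and has norm at most $e^{2NTE}$ for $|z|=2$. Its $j$th Taylor coefficient therefore has norm at most $e^{2NTE}2^{-j}$, and it is a polynomial of degree at most $N+2j$ in the entries of $V$ and $\bar V$.

Truncating at $K\coloneqq\lceil3NTE+\log_2\eta^{-1}\rceil$ and setting $z=1$ gives a vector $\tilde\psi(V)$ within distance $\eta$ of $\psi(V)$. For all $V$, it lies in a fixed subspace of dimension at most $(2D^2+1)^{N+2K}$, namely the span of its monomial coefficients. If $P$ projects onto this subspace, then $\Vert\Pi_\tau\tilde\psi(V)\Vert^2\leq4\Tr[\Pi_\tau P]$. Hence
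\begin{equation}
\Pr[V\in\mathcal{V}_\tau]\leq2\eta^2+2\,\mathbb{E}_V\!\!\sum_{\tau:\,V\in\mathcal{V}_\tau}\!\!\Vert\Pi_\tau\tilde\psi(V)\Vert^2\leq2\eta^2+8\gamma\Tr P .
\end{equation}
Summing over $k$, we find that
\begin{equation}
|p_N-p_1|\leq N\left(\eta+2\eta^2+8\gamma\,(2D^2+1)^{N+2K}\right).
\label{eq:err1}
\end{equation}

\emph{Step 2: Unsampled blocks.} Consider one run with its own Haar unitary. Write this unitary as the product of a Haar unitary $V'$ and an independent uniformly random permutation of the blocks. Each thermal copy is a mixture over blocks. An active block has unnormalized weight between $2$ and $2e^\Omega$, and the idle blocks have total weight at most $3De^{-7E/8}$. So, for large $D$, the sampled blocks are active and distinct except with probability $N/D+N^2e^\Omega/d$. Outside this event, the copies can be coupled to those of the ideal experiment.

Condition on $V'$, the sampled blocks, and their positions. The other active blocks then occupy a uniformly random subset of the remaining positions. The operator $G-G'$ is supported on this subset and has norm at most $2E$. The purified state $\psi'(t)$ of the run under $G'$, after evolution time $t$, does not depend on the subset. By Duhamel's formula, the expected distance between the final states under $G$ and $G'$ is at most
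\begin{equation}
\int_0^T\mathbb{E}\,\Vert(G-G')\psi'(t)\Vert\,dt\leq2TE\sqrt{d/(D-N)} .
\end{equation}
Over all runs, $p_1$ thus differs from the ideal acceptance probability by at most
\begin{equation}
N\left(\frac ND+\frac{N^2e^\Omega}{d}+2TE\sqrt{\frac{d}{D-N}}\right).
\label{eq:err2}
\end{equation}

The middle term of \eqref{eq:err2} contributes at most $1/100$. In \eqref{eq:err1}, we have $\ln(2/\gamma)\geq c\sqrt D/(N+T\ln D)^2$, while the logarithm of the dimension factor is $O(NT\ln^2D)$. Since $N\leq d$, all remaining terms add up to at most $1/25$ once $D\geq(dT)^{C}$.
\end{proof}

\subsection{The exponential term}

Let $m\coloneqq\lfloor c_1u/3\rfloor$, and assume that $m\geq m_0T$, enlarging $m_0$ if necessary. Suppose that an estimator uses $N\leq e^{m/4}$ copies. Take $\nu_0$ and $\nu_1$ from Lemma~\ref{lem:pair}, and set $\Omega\coloneqq16m$ and $d\coloneqq\lceil e^{18m}\rceil$. Then $d\geq100N^3e^\Omega$, and Lemma~\ref{lem:ideal} applies with $n=O(m)$ and $E=O(m)$.

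Round the weights of $\nu_b$ to multiples of $\nu_b(1)/d$, preserving the total mass. For $g\in\mathcal{B}_T$ or $g=\kappa$, this changes $\nu_b(g)$ by at most $CmTe^{9m}/d\leq e^{-m}$. Hence \eqref{eq:close} still holds with $2e^{-m/2}$ on its right-hand side. By \eqref{eq:far} and \eqref{eq:value}, the two values of $I^{\FB}_{11}$ differ by at least $0.9\,c_1e^{-\pi T}/m>2\eps$. Thresholding the estimate gives a test whose acceptance probabilities under the two hypotheses differ by at least $1/3$. By Lemma~\ref{lem:ideal}, they differ by more than $1/5$ in the ideal experiment.

Now fix a run of the ideal experiment and an event for its outcome. We change the law \eqref{eq:ideal} from $\nu_0$ to $\nu_1$ for one copy at a time. After averaging over everything else, the probability of the event is
\begin{equation}
\frac{\nu_b(\Tr[MQ])}{\nu_b(\Tr Q)},
\end{equation}
where $M(\omega)$ is a qubit operator with $0\leq M(\omega)\leq I$ for real $\omega$. The circuit $U(\omega)$ of the run is entire in the frequency $\omega$ of this copy, and $\Vert U(\omega)\Vert\leq e^{T|\im\omega|/2}$. The operator $M(\omega)$ is a partial expectation of $U(\bar\omega)^\dagger\Pi\,U(\omega)$, where $\Pi$ is the projector for the event. So $M$ is entire, and $\Vert M(\omega)\Vert\leq e^{T|\im\omega|}$.

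Also $\Vert Q(\omega)\Vert\leq\exp(\frac18+\frac9{16}|\re\omega|)$, because the norm of a matrix exponential is at most that of the exponential of the Hermitian part. Therefore both $\frac13\Tr[MQ]$ and $\frac13\Tr Q$ belong to $\mathcal{B}_T$. The ratio above lies in $[0,1]$ and its denominator is at least $2$, so it changes by at most $6e^{-m/2}$.

A run with $k$ copies thus has outcome distributions within total variation distance $6ke^{-m/2}$ under the two hypotheses, whatever the earlier transcript. The full transcripts are within distance $6Ne^{-m/2}\leq6e^{-m/4}<1/5$, which is a contradiction. We conclude that $N>e^{m/4}\geq e^{cu}$.

\subsection{The polynomial term}

Take $\Omega=1$ and $\nu_b\coloneqq(1-y_b)\delta_0+y_b\delta_1$, where $y_0,y_1\in[1/4,3/4]$ are multiples of $1/d$ and $d$ is large. Since $\kappa(1)\neq\ch(1)$, the derivative of $I(\nu_b)$ with respect to $y_b$ is bounded away from zero. For $\eps\leq\eps_0$, we can therefore make the values \eqref{eq:value} differ by $3\eps$ or more with $|y_0-y_1|\leq C\eps$.

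In the ideal experiment, the state of a qubit given its frequency does not depend on $b$. Each frequency is a Bernoulli variable whose parameter is bounded away from $0$ and $1$ and changes by $O(\eps)$ with $b$. By the chain rule and data processing, the relative entropy between the two transcripts is $O(N\eps^2)$. Lemma~\ref{lem:ideal} and Pinsker's inequality give $N\geq c\eps^{-2}$.

It remains to consider the case $\lfloor c_1u/3\rfloor<m_0T$, in which $u\leq CT$. Either $u\leq1$, or $\pi T<\ln\eps^{-1}$ and hence $u\leq C\ln\eps^{-1}$. In both cases $e^{cu}\leq\eps^{-2}$ for small enough $c$, and the polynomial term implies the claimed bound.

\section{Proof of Theorem~\ref{thm:chain}}
\label{app:chain}

\emph{Construction.} We use the standard mapping from spectral measures to chains by orthogonal polynomials (see, e.g.,~\cite{Chin2010}). Define the Majorana operators $\gamma_{2k-1}\coloneqq X_1\cdots X_{k-1}Z_k$ and $\gamma_{2k}\coloneqq X_1\cdots X_{k-1}Y_k$. Then $Z_1=\gamma_1$ and $G_2=-i\sum_pa_p\gamma_p\gamma_{p+1}$. The operators $e_p\coloneqq i^{p-1}\gamma_p$ satisfy
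\begin{equation}
[G_2,e_p]=2a_pe_{p+1}+2a_{p-1}e_{p-1},\qquad a_0=a_{2n}=0 .
\end{equation}
Let $\mathsf{J}$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $2a_p$. It follows that $Z_1(t)$ is linear in the $\gamma_p$, and that $\frac12\{Z_1(t),Z_1\}=(e^{it\mathsf{J}})_{11}\,I$.

Let $\mu$ be an even probability measure on at most $2n$ points of $[-16m,16m]$. In the basis of its orthonormal polynomials, multiplication by $\omega$ is a tridiagonal matrix with zero diagonal and off-diagonal entries in $(0,16m]$. Padding this matrix with zeros gives a chain with $a_p\leq8m$ and $(e^{it\mathsf{J}})_{11}=\mu(e^{i\omega t})$.

For $A=B$, \eqref{eq:F} expresses $F$ as the Fourier transform of an even measure $\tilde\nu$, and $\frac12\langle\{A(t),A\}\rangle=\tilde\nu(\ch(\omega)e^{i\omega t})$. So for this chain $\tilde\nu=\mu/\ch$. We apply the construction to $\mu_b\coloneqq\ch\cdot\nu_b/\nu_b(\ch)$, with $\nu_b$ from Lemma~\ref{lem:pair}, and obtain
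\begin{equation}
F_b(z)=\frac{\nu_b(e^{i\omega z})}{\nu_b(\ch)} .
\end{equation}

\emph{Properties 1 and 2.} The symmetry $X_1\cdots X_n$ gives $\langle Z_1\rangle=0$. Hence $I^{\FB}_{11}=I(\nu_b)$ by Lemma~\ref{lem:cross}, and Property~1 is \eqref{eq:far}. If $g\in\mathcal{B}_T$ and $|\nu_1(g)|\leq\nu_1(\ch)$, then \eqref{eq:close} and $\nu_0(\ch)\geq1$ imply that
\begin{equation}
\left|\frac{\nu_0(g)}{\nu_0(\ch)}-\frac{\nu_1(g)}{\nu_1(\ch)}\right|\leq2e^{-m/2}.
\label{eq:ratio}
\end{equation}
The choice $g(\omega)=e^{i\omega z}$ gives Property~2.

\emph{Property 3.} We bound the change in the acceptance probability by the change in the two-point function, in the spirit of error bounds for Gaussian baths~\cite{Mascherpa2017}. For $y\in[0,1]$, let $P(y)$ be the acceptance probability on a chain that realizes $(1-y)\mu_0+y\mu_1$. Its two-point function $C_y(t)\coloneqq\langle Z_1(t)Z_1\rangle$ is affine in $y$, with
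\begin{equation}
\partial_yC_y(t)=\frac{\nu_1(e^{i\omega t-\omega/2})}{\nu_1(\ch)}-\frac{\nu_0(e^{i\omega t-\omega/2})}{\nu_0(\ch)} .
\end{equation}

The probability $P(y)$ is the expectation of a product of $2q$ queries \eqref{eq:query}, interleaved with contractions on the memory. Expand every query over its control values. In each term, the expectation over the copies factorizes. The state $\rho$ is the Gibbs state of a quadratic Majorana Hamiltonian, so Wick's theorem applies. The factor for copy $l$ is the Pfaffian of the entries $C_y(t_k-t_{k'})$, where $k<k'$ range over the queries addressed to that copy, and it vanishes if their number is odd.

The derivative of this Pfaffian with respect to the entry $(k,k')$ is the Pfaffian with $k$ and $k'$ deleted, multiplied by $-1$ for each query to copy $l$ that lies between them. Summing the expansion again, we obtain
\begin{equation}
P'(y)=\sum_{l=1}^N\ \sum_{1\leq k<k'\leq2q}\left[\frac{\nu_1(g_{lkk'}\,e^{-\omega/2})}{\nu_1(\ch)}-\frac{\nu_0(g_{lkk'}\,e^{-\omega/2})}{\nu_0(\ch)}\right].
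\end{equation}
Here $g_{lkk'}(\omega)$ is the expectation, at parameter $y$, of the original product with two changes. First, queries $k$ and $k'$ are replaced by the memory operators $\sum_te^{\pm i\omega(t-T/2)}|l,t\rangle\!\langle l,t|$, with the plus sign for $k$. Second, each query between them acquires the sign $-1$ on the control values that address copy $l$.

The two inserted operators have norm at most $e^{T|\im\omega|/2}$, and every other factor is a contraction. Thus $g_{lkk'}$ is entire and $|g_{lkk'}(\omega)|\leq e^{T|\im\omega|}$. It follows that $g_{lkk'}\,e^{-\omega/2}\in\mathcal{B}_T$ and, because $\nu_1$ is even, that $|\nu_1(g_{lkk'}\,e^{-\omega/2})|\leq\nu_1(\ch)$. Applying \eqref{eq:ratio} to each of the at most $2Nq^2$ terms gives $|P(1)-P(0)|\leq4Nq^2e^{-m/2}$. A successful algorithm has $|P(1)-P(0)|\geq1/3$, and so $Nq^2\geq e^{m/2}/12$.

\end{document}
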